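# Ordered Weighted Pairwise Ranking with Fewer Constraints than Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In ordered weighted pairwise classification (Usunier et al., 2009), the hinge losses of the (relevant, irrelevant) pairs are aggregated with weights that depend on their order. The resulting SVM has exponentially many constraints, and standard reformulations still keep a slack variable per pair. We ask how small an exact quadratic program for this problem can be. For a query with $p$ relevant elements, $n$ irrelevant elements and $K$ non-zero weights, we give a program of size $O((n+p)\log(K+1))$. The weights appear only in the objective, so the same constraints serve all non-increasing weights at once. This size is optimal for every weight vector when $p=\Omega(n)$, and for all $n$ and $p$ when the weights are strictly decreasing. In contrast, any program with one slack variable per relevant element needs $Kp$ inequalities.

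## 1. Introduction

We study the size of the optimization problems that arise in learning to rank. In the pairwise approach, a query with $p$ relevant and $n$ irrelevant documents gives rise to $np$ classification losses. Usunier, Buffoni and Gallinari (2009) combine them with an Ordered Weighted Averaging (OWA) operator (Yager, 1988), whose decreasing weights put the emphasis on the top of the list. Their method is called ordered weighted pairwise classification (OWPC). With the hinge loss, it is an SVM, and training amounts to solving a quadratic program.

There are two standard ways of writing this program. The first, used in the original paper, has one slack variable and up to $n!\,2^{np}$ constraints per query. It requires a solver that generates the constraints as it needs them. The second relies on linear descriptions of OWA operators (Ogryczak & Śliwiński, 2003; Goemans, 2015). It has polynomial size, but it pays for each pair: the best of these tools give size $O(np+n\log n)$ for general weights.

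Yet the loss itself can be evaluated at the cost of sorting the scores. It is thus natural to ask whether an exact program of that size exists. Fast evaluation does not settle the question, since maximum matchings can be computed in polynomial time while their polytope has no small linear description (Rothvoß, 2017).

In this paper, we show that such a program exists for all weights. If $K$ weights are non-zero, size $O((n+p)\log(K+1))$ is enough. For the weights proportional to $1/j$ that Usunier et al. suggest as a default, the smallest possible size is $\Theta((n+p)\log(n+1))$. The construction views the interleaving of the relevant and irrelevant scores as a path in a grid. Instead of one variable per cell, it keeps a few row and column sums of the grid, folded onto itself at logarithmically many scales.

Section 2 fixes the definitions. Section 3 contains the main construction, for sorted scores, and section 4 derives the SVM. Section 5 gives the lower bounds, including a quadratic one for programs that expose the loss of each relevant element. Earlier work is discussed in section 6.

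## 2. Framework

### 2.1. Notations and Definitions

We write $\{i..j\}$ for an interval of integers, $\mathrm I$ for the indicator function, and $[t]_+=\max(t,0)$. Vectors are in bold, and $x_{[j]}$ is the $j$-th largest entry of $\mathbf x$. A vector is *sorted* if its entries are non-decreasing.

Consider a query with $p\ge1$ relevant and $n\ge1$ irrelevant elements. Let $b_i$ be the score of the $i$-th relevant element, and let $a_j$ be one plus the score of the $j$-th irrelevant element. The hinge loss of this pair is $[a_j-b_i]_+$.

**Definition 1** *A* weight vector *is a sequence $\alpha_1\ge\dots\ge\alpha_n\ge0$ with sum 1. Its OWA operator is $\operatorname{owa}_j t_j=\sum_j\alpha_jt_{[j]}$, and its* OWPC loss *is*

$$L_{\boldsymbol\alpha}(\mathbf a,\mathbf b)=\sum_{i=1}^p\operatorname*{owa}_{j}\,[a_j-b_i]_+=\sum_{j=1}^n\alpha_j\,h_{\mathbf b}(a_{[j]}),\qquad\text{where } h_{\mathbf b}(t)=\sum_{i=1}^p[t-b_i]_+ .$$

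By the rearrangement inequality, $\operatorname{owa}_j t_j$ is the maximum of $\sum_j\alpha_jt_{\sigma(j)}$ over the permutations $\sigma$. Hence $L_{\boldsymbol\alpha}$ is convex. It is also invariant under permutations of $\mathbf a$ and of $\mathbf b$. The OWPC SVM is

$$\min_w\ \frac12\|w\|^2+C\sum_z\frac1{p_z}L_{\boldsymbol\alpha^z}\big(\mathbf a^z(w),\mathbf b^z(w)\big),\tag{1}$$

where $z$ ranges over the training queries, and $\mathbf a^z,\mathbf b^z$ are affine functions of the parameter vector $w$.

### 2.2. Formulations and their size

**Definition 2** *A* linear system *in $\mathbf x$ is a finite set of linear equations and non-strict linear inequalities in $\mathbf x$ and some auxiliary variables. A value of $\mathbf x$ is* feasible *if it extends to a solution. The* size *of the system is its total number of variables, constraints and non-zero coefficients. A* formulation *of $L_{\boldsymbol\alpha}$ is a linear system in $(\mathbf a,\mathbf b,\xi)$ whose feasible points are exactly those with $\xi\ge L_{\boldsymbol\alpha}(\mathbf a,\mathbf b)$.*

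One formulation per query turns (1) into a quadratic program, whatever the features are. Our upper bounds concern the whole size. Our lower bounds already hold for the number of inequalities.

## 3. Hinge Losses on Sorted Scores

This section proves the following result, in which the weights play no role.

**Proposition 1** *Let $1\le p\le n$. There is a linear system in $(\mathbf a,\mathbf b,\mathbf u)\in\mathbb R^n\times\mathbb R^p\times\mathbb R^n$, of size $O(n\log(n+1))$, such that:*

1. *If $\mathbf a$ and $\mathbf b$ are sorted and $u_j=h_{\mathbf b}(a_j)$ for all $j$, then $(\mathbf a,\mathbf b,\mathbf u)$ is feasible.*
2. *If $(\mathbf a,\mathbf b,\mathbf u)$ is feasible, then $\mathbf a$ and $\mathbf b$ are sorted and $u_j\ge h_{\mathbf b}(a_j)$ for all $j$.*

### 3.1. The grid of ranks

We work with functions of $(k,l)\in\mathbb Z^2$, and call $k$ the column and $l$ the row. Let $\mathbf a,\mathbf b$ be sorted, and let $t_0$ and $t_1$ be the smallest and the largest of all their entries. Let $k(t)$ and $l(t)$ count the entries of $\mathbf a$ and of $\mathbf b$ that are at most $t$. The point $(k(t),l(t))$ moves in the grid $\Gamma=\{0..n\}\times\{0..p\}$ and defines the linear form

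$$\Lambda^*(F)=\int_{t_0}^{t_1}F\big(k(t),l(t)\big)\,dt .$$

Set $a_0=b_0=t_0$ and $u_j=h_{\mathbf b}(a_j)$, so that $u_0=0$. Since $h_{\mathbf b}$ has slope $l(t)$, the form $\Lambda=\Lambda^*$ satisfies, for $j\in\{1..n\}$ and $i\in\{1..p\}$:

$$
\begin{aligned}
a_j-a_{j-1}&=\Lambda\big(\mathrm I(k=j-1)\big),\\
b_i-b_{i-1}&=\Lambda\big(\mathrm I(l=i-1)\big),\\
u_j-u_{j-1}&=\Lambda\big(l\,\mathrm I(k=j-1)\big).
\end{aligned}\tag{2}
$$

Conversely, suppose that (2) holds with $a_0=b_0$ and $u_0=0$, for some linear form $\Lambda$ on a space of functions of $k,l\ge0$. Summing these equations gives, for $j\in\{1..n\}$ and $i\in\{0..p\}$:

$$u_j-\sum_{i'=1}^{i}(a_j-b_{i'})=\Lambda(G_{ji}),\qquad G_{ji}(k,l)=(l-i)\,\mathrm I(k<j)+[i-l]_+ .\tag{3}$$

The function $G_{ji}$ equals $[l-i]_+$ if $k<j$, and $[i-l]_+$ otherwise. When $\mathbf b$ is sorted, $h_{\mathbf b}(a_j)$ is the maximum over $i$ of the sum in (3). Our task is therefore to force all the values $\Lambda(G_{ji})$ to be non-negative, with few constraints that $\Lambda^*$ satisfies.

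### 3.2. Folding the grid

An *$s$-block* is a square $\{k_0..k_0+s-1\}\times\{l_0..l_0+s-1\}$, where $k_0$ and $l_0$ are multiples of $s$. It has $3s$ *generators*, which vanish outside it:

- for each of its rows $y$, the function $\rho_y=\mathrm I(l=y)$;
- for each of its columns $x$, the functions $\gamma_x^+=(l-l_0)\,\mathrm I(k=x)$ and $\gamma_x^-=(l_0+s-l)\,\mathrm I(k=x)$.

A function on the block is a *row function* if it depends only on $l$. It is a *column function* if, on each column, it is given by an affine function on the real interval $[l_0,l_0+s]$. Bounds on a column function always refer to this whole interval.

The generators span the sums of a row function and a column function. Non-negative row functions and non-negative column functions are non-negative combinations of generators. The generators satisfy two independent relations:

$$\sum_x(\gamma_x^++\gamma_x^-)=s\sum_y\rho_y,\qquad\sum_x\gamma_x^+=\sum_y(y-l_0)\rho_y .\tag{4}$$

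These imply all the others, because the span has dimension $3s-2$. This is clear for $s=1$. For $s\ge2$, the row functions and the column functions form spaces of dimensions $s$ and $2s$, whose intersection has dimension 2.

For a multiple $P$ of $s$ and a finitely supported function $F$, let

$$\operatorname{per}_PF(k,l)=\sum_{z\in\mathbb Z}F(k+zP,\,l-zP).$$

The translation by $(-P,P)$ partitions the $s$-blocks into *orbits*. Applying $\operatorname{per}_P$ to the generators of a block gives the $3s$ generators of its orbit. Let $\mathcal V(s,P)$ be the span of the generators of all the orbits, and let $\mathcal C(s,P)$ be the cone of their non-negative combinations.

Distinct orbits cover disjoint sets of points. For a periodic function supported on finitely many orbits, membership in $\mathcal V(s,P)$ or $\mathcal C(s,P)$ can thus be checked on one block per orbit. Likewise, a linear form on $\mathcal V(s,P)$ is given by one number per generator, subject only to the two equations (4) in each orbit.

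We use the scales $s_r=5^r$ and the periods $P_r=9s_r$. For $r\ge1$, define

$$\mathcal U_r=\mathcal V(s_r,P_r),\qquad\mathcal V_r=\mathcal V(s_{r-1},P_r),\qquad\mathcal C_r=\mathcal C(s_{r-1},P_r).$$

A generator of $\mathcal U_r$ is a combination of at most 10 generators of $\mathcal V_r$, obtained by cutting its row or column into five pieces. It is also the sum of 5 generators of $\mathcal V_{r+1}$, obtained by splitting the sum over $z$ according to $z\bmod5$. In both cases, the orbits used lie within the original orbit. In particular, $\mathcal U_r\subset\mathcal V_r\cap\mathcal V_{r+1}$.

Let $R$ be the smallest integer with $s_R>n$, and let $B_0=\{0..s_R-1\}^2$. This $s_R$-block contains $\Gamma$. The key step is that every $G_{ji}$ can be built, scale by scale, from elements of the cones $\mathcal C_r$.

**Proposition 2** *For every $(j,i)\in\Gamma$, there are functions $F_r\in\mathcal U_r$, $r\in\{1..R\}$, such that:*

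1. *$F_1\in\mathcal C_1$;*
2. *$F_R=G_{ji}$ on $B_0$;*
3. *$F_{r+1}-F_r\in\mathcal C_{r+1}$ for all $r<R$.*

**Proof** Let $j_r$ and $i_r$ be $j$ and $i$ rounded down to multiples of $s_r$. Let $c_r$ be the projection of $\mathbb R$ onto $[i_r-s_r,\,i_r+2s_r]$. For every real $l$, the number $c_r(l)-i$ has the sign of $l-i$, and

$$\min(|l-i|,s_r)\le|c_r(l)-i|\le\min(|l-i|,2s_r).\tag{5}$$

Define the clipped function

$$T_r(k,l)=G_{ji}\big(k,c_r(l)\big)=\big(c_r(l)-i\big)\,\mathrm I(k<j)+[i-c_r(l)]_+ .\tag{6}$$

By (5), we have $0\le T_r\le T_{r+1}$ for all real $l$. On each $s_r$-block, the two terms of (6) are a column function and a row function, and each is at most $2s_r$. Consider the window

$$W_r=\{j_r-8s_r\,..\,j_r+9s_r-1\}\times\{i_r-4s_r\,..\,i_r+5s_r-1\},$$

and set $F_r=\operatorname{per}_{P_r}(T_r\,\mathrm I_{W_r})$. The window is a union of $s_r$-blocks, so $F_r\in\mathcal U_r$. It has exactly $P_r$ rows, so its translates are disjoint.

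The first point holds because $F_1\ge0$ and 1-blocks are single points. The second holds because $j_R=i_R=0$, so that $B_0\subset W_R$ and $c_R(l)=l$ on $B_0$.

For the third point, write $s=s_r$ and $W^z=W_r+z(-9s,9s)$. Let $H$ be the infinite horizontal strip formed by the rows of $W_{r+1}$. It contains one $s$-block from each orbit of period $P_{r+1}$, and $F_{r+1}=T_{r+1}\mathrm I_{W_{r+1}}$ on $H$.

The points of any $W^z$ satisfy $|(k-j)+(l-i)|\le14s$, and those of $H$ satisfy $|l-i|\le25s$. A point in both sets thus has $|k-j|\le39s<8s_{r+1}$. It follows that

$$W^z\cap H\subset W_{r+1}\qquad\text{for all }z.\tag{7}$$

Let $B\subset H$ be an $s$-block with corner $(k_0,l_0)$. We show that, on $B$, the difference $F_{r+1}-F_r$ is a sum of non-negative row and column functions. As functions of $l$, both $T_r$ and $T_{r+1}$ have breakpoints only at $i$ and at multiples of $s$. They are therefore column functions on $B$ whenever $l_0\ne i_r$. There are three cases.

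*Case 1: $B\subset W^0$.* By (7), the difference is $T_{r+1}-T_r$. It is a non-negative column function if $l_0\ne i_r$. It is zero if $l_0=i_r$, since both projections are then the identity on the rows of $B$.

*Case 2: $B$ lies in no $W^z$.* Then $F_r=0$ on $B$, and the difference is either 0 or $T_{r+1}$. If $l_0\ne i_r$, it is a non-negative column function. If $l_0=i_r$, then $k_0\ne j_r$, so $\mathrm I(k<j)$ is constant on $B$. The difference is then a non-negative row function.

*Case 3: $B\subset W^z$ with $z\ne0$.* If $z\ge1$, the points of $B$ satisfy $k<j$ and $l\ge i+4s$. If $z\le-1$, they satisfy $k\ge j$ and $l\le i-4s$. In both situations, (7) and (5) show that $F_{r+1}=|c_{r+1}(l)-i|$ is a row function on $B$, with values at least $4s$. By (6), $F_r=g+f$ on $B$, for a column function $g\le2s$ and a row function $f\le2s$. Hence

$$F_{r+1}-F_r=(2s-g)+(F_{r+1}-2s-f)$$

has the required form. □

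### 3.3. The linear system

**Proof of proposition 1** Call an orbit *active* if one of its blocks meets $\Gamma$. The auxiliary variables are the common value $a_0=b_0$ and, for each $r\in\{1..R\}$, one number per generator of an active orbit of $\mathcal V_r$. The other generators receive the value 0. There are three groups of constraints.

- **(C1)** The numbers are non-negative, and satisfy (4) in each active orbit. They thus define a linear form $\Lambda_r$ on $\mathcal V_r$ that is non-negative on $\mathcal C_r$.
- **(C2)** For $r<R$, we have $\Lambda_r(\phi)=\Lambda_{r+1}(\phi)$ for each generator $\phi$ of an active orbit of $\mathcal U_r$.
- **(C3)** The equations (2) hold with $u_0=0$ and $\Lambda(F)=\Lambda_R\big(\operatorname{per}_{P_R}(F\,\mathrm I_{B_0})\big)$.

For the first point, take $\Lambda_r=\Lambda^*$ for all $r$. The form $\Lambda^*$ is non-negative on non-negative functions, and depends only on the values on $\Gamma\subset B_0$. All the constraints are thus satisfied.

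For the second point, consider any solution. The increments of $\mathbf a$ and $\mathbf b$ in (2) are values of $\Lambda_R$ on $\mathcal C_R$, so both vectors are sorted. The equality in (C2) also holds for inactive orbits, where both sides are zero. It therefore holds on all of $\mathcal U_r$.

Fix $(j,i)$ and take the functions of proposition 2. The functions $F_R$ and $\operatorname{per}_{P_R}(G_{ji}\mathrm I_{B_0})$ agree on $B_0$, hence on every active orbit of $\mathcal V_R$. We obtain

$$\Lambda(G_{ji})=\Lambda_R(F_R)=\Lambda_1(F_1)+\sum_{r=1}^{R-1}\Lambda_{r+1}(F_{r+1}-F_r)\ge0,$$

where the second equality uses (C2) and the inequality uses (C1). Taking the maximum over $i$ in (3) gives $u_j\ge h_{\mathbf b}(a_j)$.

It remains to count. An orbit of $s$-blocks with period $P$ is determined by $k_0+l_0$ and $l_0\bmod P$. If it is active, then $0\le k_0+l_0\le2n$. There are thus at most $(2n/s+1)P/s$ active orbits. In (C1) and (C2), we have $P/s\le45$ and $s\le n$, so each space has at most $135(2n+s)\le405n$ active generators. The equations (4) have $O(s)$ terms per orbit, and each equation of (C2) and (C3) has a bounded number of terms. The size is $O(nR)$, with $R\le1+\log_5n$. □

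## 4. Large-margin formulation

**From sorted to arbitrary scores** A *comparator* replaces two given entries $(x,y)$ of a vector by $(\min(x,y),\max(x,y))$. For every $q$, there is a fixed sequence of $O(q\log(q+1))$ comparators that sorts all vectors of length $q$ (Ajtai et al., 1983). Following Goemans (2015), we relax a comparator with outputs $(x',y')$ into

$$x'+y'=x+y,\qquad x'\le x,\qquad x'\le y .\tag{8}$$

Under (8), the pair $(x,y)$ is a convex combination of $(x',y')$ and $(y',x')$. A relaxed comparator therefore cannot decrease a convex function that is symmetric in the two entries.

**Theorem 3** *Let $1\le K\le n$ and $p\ge1$. There is a linear system $\Sigma_{n,p,K}$ in $(\mathbf a,\mathbf b,\mathbf v)\in\mathbb R^n\times\mathbb R^p\times\mathbb R^K$, of size $O((n+p)\log(K+1))$, with the following property. For all $\mathbf a$, $\mathbf b$ and all weight vectors $\boldsymbol\alpha$ with at most $K$ non-zero entries,*

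$$L_{\boldsymbol\alpha}(\mathbf a,\mathbf b)=\min\Big\{\sum_{j=1}^K\alpha_jv_j\ :\ (\mathbf a,\mathbf b,\mathbf v)\text{ is feasible}\Big\}.$$

**Proof** Sort the first $\min(2K,n)$ entries of $\mathbf a$. Then repeatedly sort the $K$ largest entries found so far together with the next $K$ entries, or with those that remain. This uses $O(n\log(K+1))$ comparators, and leaves the $K$ largest entries in order in the last $K$ positions. Split $\mathbf b$ into $\lceil p/K\rceil$ groups of at most $K$ entries, and sort each group.

Replace all these comparators by (8), and call the outputs $\mathbf a'$ and $\mathbf b'$. Add the inequalities $a'_j\le a'_{n-K+1}$ for $j\le n-K$. For each group of $\mathbf b'$, add the system of proposition 1, applied to $(a'_{n-K+1},\dots,a'_n)$ and to this group. Finally, let $v_j$ be the sum over the groups of the outputs $u_{K+1-j}$. The size is $O\big((n+\lceil p/K\rceil K)\log(K+1)\big)$, as required.

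Exact comparators and the first point of proposition 1 give a solution with $v_j=h_{\mathbf b}(a_{[j]})$, whose value is $L_{\boldsymbol\alpha}(\mathbf a,\mathbf b)$. Conversely, in any solution, the second point gives $a'_{n+1-j}=a'_{[j]}$ and $v_j\ge h_{\mathbf b'}(a'_{[j]})$ for $j\le K$. Hence

$$\sum_{j=1}^K\alpha_jv_j\ \ge\ L_{\boldsymbol\alpha}(\mathbf a',\mathbf b')\ \ge\ L_{\boldsymbol\alpha}(\mathbf a,\mathbf b),$$

where the last step uses the convexity and the symmetries of $L_{\boldsymbol\alpha}$. □

**The quadratic program** By theorem 3, problem (1) has the same optimal value and the same optimal $w$ as

$$
\begin{aligned}
\min\quad&\frac12\|w\|^2+C\sum_z\frac1{p_z}\sum_{j=1}^{K_z}\alpha^z_jv^z_j\\
\text{s.t.}\quad&\big(\mathbf a^z(w),\mathbf b^z(w),\mathbf v^z\big)\text{ is feasible for }\Sigma_{n_z,p_z,K_z},\ \text{for all }z.
\end{aligned}
$$

The features enter only through one equation per document, which defines its score. With $K_z=n_z$, the constraints do not depend on the weights at all. Trying several weight vectors, as is done when they are chosen on a validation set, changes only the linear part of the objective.

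**Other aggregation operators** Take $K=n$, and let $\Psi:\mathbb R^n\to\mathbb R$ be convex, symmetric and non-decreasing in each argument. The same proof shows that the minimum of $\Psi(\mathbf v)$ under $\Sigma_{n,p,n}$ is $\Psi\big(h_{\mathbf b}(a_1),\dots,h_{\mathbf b}(a_n)\big)$. The same constraints thus also handle the P-norm push (Rudin, 2009) with the hinge loss.

## 5. Lower bounds

We first show that the logarithmic factor is necessary, using the face counting argument of Goemans (2015). Recall that each non-empty face of a polyhedron is obtained by turning some of its inequalities into equations.

**Theorem 4** *Let $\boldsymbol\alpha$ have exactly $K$ non-zero entries. Every formulation of $L_{\boldsymbol\alpha}$ has at least*

$$\max\big(p\log_2(K+1),\ K\log_2(p+1)\big)$$

*inequalities. If $\boldsymbol\alpha$ is strictly decreasing, it also has at least $\log_2 n!$ inequalities.*

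For any constant $c>0$, theorem 3 is thus optimal up to a constant factor in each of the following cases:

- $p\ge cn$, for every weight vector;
- strictly decreasing weights, for all $n$ and $p$;
- $K\ge cn$ and $p\ge n^c$.

The second case covers the $1/j$ and exponential weights of Usunier et al. The third applies to their constant weights on a fixed top fraction of the list.

**Proof** Near a point $(\mathbf a,\mathbf b)$ whose $n+p$ entries are distinct, $L_{\boldsymbol\alpha}$ coincides with a linear function, of gradient $\mathbf g$. By convexity, the inequality $\xi\ge\langle\mathbf g,(\mathbf a,\mathbf b)\rangle$ is valid for the formulation, and defines a face of its solution set. This face contains a solution above each point of an open subset of the graph of $L_{\boldsymbol\alpha}$, so distinct gradients give distinct faces. A system with $e$ inequalities has at most $2^e$ non-empty faces, and it suffices to count gradients.

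Let $\Phi(k)=\sum_{j\le k}\alpha_j$, which is strictly increasing on $\{0..K\}$. If $k_i$ entries of $\mathbf a$ exceed $b_i$, the partial derivative in $b_i$ is $-\Phi(k_i)$. The $k_i$ can be chosen freely in $\{0..K\}$, which gives $(K+1)^p$ gradients.

If $d_j$ entries of $\mathbf b$ are below $a_j$, and $a_j$ is the $r$-th largest entry of $\mathbf a$, the partial derivative in $a_j$ is $g_j=\alpha_rd_j$. Place $a_{K+1},\dots,a_n$ below all other entries, and choose $d_1,\dots,d_K$ freely in $\{0..p\}$. Among the first $K$ indexes, $g_{[r]}=\alpha_rd_{[r]}$, and $d_j>d_{j'}$ implies $g_j>g_{j'}$. The gradient thus determines $d_1,\dots,d_K$, which gives $(p+1)^K$ gradients.

Finally, placing $\mathbf b$ below $\mathbf a$ yields every permutation of $p\boldsymbol\alpha$ as the gradient in $\mathbf a$. There are $n!$ of them when the weights are distinct. □

The loss $L_{\boldsymbol\alpha}$ is a sum of one term per relevant element, and one would normally give each term its own slack variable. The next result shows that this choice alone brings back the cost of the pairs.

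**Theorem 5** *Let $\boldsymbol\alpha$ have exactly $K$ non-zero entries, and write $\ell_i(\mathbf a,\mathbf b)=\operatorname{owa}_j[a_j-b_i]_+$. Consider a linear system in $(\mathbf a,\mathbf b,\xi_1,\dots,\xi_p)$ that implies $\xi_i\ge\ell_i(\mathbf a,\mathbf b)$ for all $i$, and for which every point with equality for all $i$ is feasible. This system has at least $Kp$ inequalities.*

**Proof** For $i\in\{1..p\}$ and $j\in\{1..K\}$, the inequality

$$\xi_i\ge\sum_{j'<j}\alpha_{j'}(a_{j'}-b_i)\tag{9}$$

is valid, and is tight when $(\mathbf a,\mathbf b,\boldsymbol\xi)=0$. It defines a non-empty face $Q_{ij}$ of the solution set. This face consists of the solutions at which a certain set $E_{ij}$ of inequalities of the system is tight.

For $k\in\{1..K\}$ and $\boldsymbol\beta\in\{0,1\}^p$, fix a solution $x_{k\boldsymbol\beta}$ with

$$a_{j'}=\mathrm I(j'\le k),\qquad\mathbf b=\boldsymbol\beta,\qquad\xi_i=\ell_i(\mathbf a,\mathbf b)=(1-\beta_i)\Phi(k).$$

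At this solution, the slack of (9) is $[\Phi(k)-\Phi(j-1)]_+$ if $\beta_i=0$, and $[\Phi(j-1)-\Phi(k)]_+$ if $\beta_i=1$. This has two consequences:

$$\beta_i=0\ \Rightarrow\ x_{k\boldsymbol\beta}\notin Q_{ik},\qquad\qquad x_{k\boldsymbol\beta}\notin Q_{ij}\ \Rightarrow\ \beta_i=\mathrm I(k<j).\tag{10}$$

Consider the $Kp\,2^{p-1}$ triples $(i,k,\boldsymbol\beta)$ with $\beta_i=0$. Say that an inequality *covers* such a triple if it belongs to $E_{ik}$ and is strict at $x_{k\boldsymbol\beta}$. By the first implication in (10), every triple is covered.

Now fix one inequality. Let $D$ be the set of indexes $i$ such that it belongs to some $E_{ij}$, and let $j(i)$ be the largest such $j$. Suppose that it covers $(i,k,\boldsymbol\beta)$. Then $i\in D$ and $k\le j(i)$. Since the inequality is strict at $x_{k\boldsymbol\beta}$, this solution lies outside $Q_{i'j(i')}$ for every $i'\in D$. By (10), $\beta_{i'}=\mathrm I(k<j(i'))$ for all $i'\in D$. Taking $i'=i$ gives $k\ge j(i)$, so $k=j(i)$.

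The index $i\in D$ thus determines both $k$ and the restriction of $\boldsymbol\beta$ to $D$. One inequality covers at most $|D|\,2^{p-|D|}\le2^{p-1}$ triples, so at least $Kp$ inequalities are needed. □

Applying theorem 5 with constant weights, after replacing $(\mathbf a,\mathbf b)$ by $(-\mathbf b,-\mathbf a)$, shows that proposition 1 would need $np$ inequalities for unsorted scores. A single small system can serve all the OWPC losses because their weights are attached to positions in the list, rather than to documents.

## 6. Related work

The loss, its exponential formulation and its evaluation by sorting are due to Usunier et al. (2009). Later work on such losses includes stochastic training (Weston et al., 2011) and top-$k$ classification (Lapin et al., 2016). For constant weights, the loss is that of RankSVM (Joachims, 2002), whose fast solvers also use sorting to generate constraints (Joachims, 2006; Airola et al., 2011). These methods avoid writing the program down, while our question is about its size.

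A single OWA operator has formulations of quadratic size (Ogryczak & Śliwiński, 2003). The closest result to ours is that of Goemans (2015), who reduced this to $O(n\log n)$ with sorting networks and proved a matching lower bound for the permutahedron. Kaibel and Pashkovich (2011) extended the construction to other symmetric polytopes. We took the relaxation (8) and its use in section 4 from these works. Combined with one slack per remaining pair, it gives size $O(Kp+n\log(K+1))$. Proposition 1 is what removes the product $Kp$.

Constant weights are an easier case. The sum of the $|a_j-b_i|$ equals the sum of the absolute differences within the merged list, minus the corresponding sums within $\mathbf a$ and within $\mathbf b$. The last two sums are linear on sorted scores, so sorting networks suffice. This identity needs all the pairs to carry the same weight. To our knowledge, no subquadratic formulation was known for general weights.

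Proving many inequalities by decomposing their slacks over a few non-negative functions is the principle of Yannakakis (1991), who also introduced the type of covering argument used in theorem 5. The folding of section 3.2 is in the spirit of the residue classes used in odd-even merging (Batcher, 1968) and in the fast Fourier transform. We are not aware of an earlier version of the decomposition of proposition 2.

## 7. Conclusion

We showed that the OWPC SVM is an explicit quadratic program of size $O((n+p)\log(K+1))$ per query, with constraints shared by all the weight vectors. This size is optimal for strictly decreasing weights, and for all weights when the relevant elements form a constant fraction of the list. Keeping the losses of the relevant elements separate costs $Kp$ inequalities instead.

The constants of our construction, like those of asymptotically optimal sorting networks, are large, and we make no claim about practical training times. Two questions remain open: whether these constants can be made small, and what the optimal size is when $p$ is much smaller than $n$ and many weights are equal.
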